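# An Elementary Convergence Proof for the Distributed Stochastic Dual Subgradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note concerns the distributed stochastic dual subgradient method of Camisa, Notarnicola and Notarstefano, by which a network of agents learns policies coupled through an expected-value constraint. Their main theorem states that, almost surely, all local multipliers converge to a common dual optimal solution. We give a short proof from first principles. As in the original, the data are continuous, the local sets compact, the constraint functions bounded and the optimal cost finite, and Slater's condition holds. The graph is fixed and connected, the weights are doubly stochastic and positive on edges and self-loops, and the step-sizes are square summable but not summable. The proof needs no recursion for the consensus error, no spectral estimate and no martingale theorem. All conclusions follow from one nonnegative series with finite mean.**

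***Index Terms*— Distributed optimization, Stochastic approximation, Lagrange duality**

## I. Introduction

We study a network of agents who choose policies so as to minimize a total expected cost while sharing a resource on average. In the algorithm of [1], each agent averages its multiplier with those of its neighbors, solves a sampled local problem, and takes a projected ascent step. The main result, [1, Theorem 4.2], is that the multipliers converge almost surely to a single dual solution, even when there are many. Our purpose is to prove this theorem more simply.

**Literature.** The proof in [1] starts from the unbiasedness of the sampled subgradients, following [2]. It then analyzes the consensus error as a perturbed contraction, refers to [3] for the summability of the resulting error terms, and finishes with the supermartingale argument of [4]. The closest general result is that of Ram, Nedić and Veeravalli [5], which also allows time-varying graphs and unbounded noise. Its proof combines geometric mixing, convolution estimates and the Robbins–Siegmund theorem [6]. Because the limit is random, this route also needs a separability argument, as spelled out in [7].

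Several devices used below are known. The decrease of variance under averaging is a standard tool in consensus theory [8]. Using this decrease to absorb the subgradient error is an idea we recall from [9], and it appears for strongly convex mean-square bounds in [10, Proposition 4]. Reference points that depend on the past are common in last-iterate analysis [11], [12]. The scalar fact proved in Step 2 of our main proof is found in [13].

**Contributions.** We measure the squared distance from the multipliers to an optimal *reference point*, and we move this point only when doing so lowers the squared distance by at least $\varepsilon$. Disagreement, the dual gap and the moves of the reference point are then all paid for from one finite expected budget. After one expectation is taken, the rest of the proof is deterministic.

Counting the moves is in the spirit of Doob's upcrossing argument, but we have not seen it used in this way. It lets us dispense with both the supermartingale theorem and the separability argument, while the absorption step removes the consensus analysis. No result of the cited works is used as a black box. We obtain the full conclusion of [1, Theorem 4.2] without three of its hypotheses: continuity of the distribution function, monotonicity of the step-sizes $\alpha^t$, and $t\alpha^t\to\infty$.

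**Organization.** Sections II and III fix the problem, its dual and the algorithm. Section IV contains the convergence proof, and Section V compares it with the usual one.

## II. Stochastic Constraint-Coupled Optimization

Let $\mathrm w$ be a random vector with values in $\mathcal W\subseteq\mathbb R^d$. Agent $i\in\{1,\dots,N\}$ holds a set $X_i\subseteq\mathbb R^{n_i}$ and functions $f_i:\mathbb R^{n_i}\times\mathcal W\to\mathbb R$ and $g_i:\mathbb R^{n_i}\times\mathcal W\to\mathbb R^p$. A *policy* of agent $i$ is a measurable map $\chi_i:\mathcal W\to X_i$ for which $f_i(\chi_i(\mathrm w);\mathrm w)$ and $g_i(\chi_i(\mathrm w);\mathrm w)$ are integrable. The problem is

$$
\begin{aligned}
\min_{\chi_1,\dots,\chi_N}\ &\sum_{i=1}^N\mathbb E[f_i(\chi_i(\mathrm w);\mathrm w)]\\
\text{subj. to }\ &\sum_{i=1}^N\mathbb E[g_i(\chi_i(\mathrm w);\mathrm w)]\le0 .
\end{aligned}\tag{1}
$$

As in [1], the optimal cost $f^\star$ is finite, and the agents are the nodes of a fixed, connected, undirected graph. The following are Assumptions 3.1, 4.2 and 4.5 of [1].

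*Assumption 2.1:* Each $X_i$ is compact, and each $f_i$ and $g_i$ is continuous. □

*Assumption 2.2:* Some policies $\bar\chi_1,\dots,\bar\chi_N$ satisfy the constraint of (1) strictly in every component. □

*Assumption 2.3:* There are constants $C_i$ such that $\|g_i\|\le C_i$ on $X_i\times\mathcal W$. □

We write $C=\sum_iC_i$.

## III. Distributed Stochastic Dual Subgradient

### A. Lagrange Duality

The dual function of (1) is

$$
q(\mu)=\inf_{\chi_1,\dots,\chi_N}\sum_{i=1}^N\mathbb E\big[f_i(\chi_i(\mathrm w);\mathrm w)+\mu^\top g_i(\chi_i(\mathrm w);\mathrm w)\big].\tag{2}
$$

The dual problem is to maximize $q$ over $\mu\ge0$. Let $q^\star$ be its value and $M$ its solution set. The sampled counterparts of $q$ are

$$
q_i(\mu;w)=\min_{x\in X_i}\big\{f_i(x;w)+\mu^\top g_i(x;w)\big\},\qquad
\tilde q(\mu;w)=\sum_{i=1}^Nq_i(\mu;w).\tag{3}
$$

The next lemma collects standard facts that do not involve the algorithm. The identity in (ii) is the content of [1, Lemma 3.1], and we prove it to keep the note self-contained.

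*Lemma 3.1:* Under Assumptions 2.1–2.3:

(i) $q_i(\cdot\,;w)$ is concave and $C_i$-Lipschitz;

(ii) $q_i(\mu;\mathrm w)$ is integrable and $q(\mu)=\mathbb E[\tilde q(\mu;\mathrm w)]$, so $q$ is concave and $C$-Lipschitz;

(iii) the sets $\{\mu\ge0:q(\mu)\ge r\}$, $r\in\mathbb R$, are compact, so $M$ is nonempty, compact and convex.

*Proof:* (i) The function is a minimum of affine functions whose slopes have norm at most $C_i$.

(ii) Fix a dense sequence in $X_i$. The minimum in (3) equals the infimum over this sequence, so it is measurable. For $\delta>0$, let $\chi_i^{\mu,\delta}(w)$ be the first term of the sequence whose value is less than $q_i(\mu;w)+\delta$. This map is measurable too.

The function $m(w)=q_i(0;w)$ is bounded above by the integrable function $f_i(\bar\chi_i(w);w)$. Suppose that $\mathbb E[m(\mathrm w)]=-\infty$, and replace $\bar\chi_i$ by $\chi_i^{0,1}$ on the set $\{-n\le m\le-k\}$. The constraint value changes by at most $2C_i\,\mathbb P(m(\mathrm w)\le-k)$. For a large fixed $k$, the modified policies are therefore feasible for all $n$. Their cost tends to $-\infty$ as $n\to\infty$, which contradicts the finiteness of $f^\star$.

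Thus $m(\mathrm w)$ is integrable. By (i) so is every $q_i(\mu;\mathrm w)$, and hence every $\chi_i^{\mu,\delta}$ is a policy. It follows that $\mathbb E[\tilde q(\mu;\mathrm w)]\le q(\mu)\le\mathbb E[\tilde q(\mu;\mathrm w)]+N\delta$ for every $\delta>0$.

(iii) Inserting the $\bar\chi_i$ in (2) gives $q(\mu)\le b-\gamma\|\mu\|$ for $\mu\ge0$, with constants $b$ and $\gamma>0$. Since $q$ is continuous and concave, the claim follows. ∎

### B. Algorithm Description

Let $\mathrm w^0,\mathrm w^1,\dots$ be independent copies of $\mathrm w$, and let $[\cdot]_+$ be the projection onto the nonnegative orthant.

**Algorithm 1** (from [1]). Starting from given vectors $\mu_i^0\ge0$, each agent $i$ computes, for $t=0,1,2,\dots$,

$$v_i^t=\sum_{j=1}^Na_{ij}\mu_j^t,\tag{4a}$$

$$x_i^t\in\operatorname*{argmin}_{x\in X_i}\big\{f_i(x;\mathrm w^t)+(v_i^t)^\top g_i(x;\mathrm w^t)\big\},\tag{4b}$$

$$\mu_i^{t+1}=\big[v_i^t+\alpha^tg_i(x_i^t;\mathrm w^t)\big]_+.\tag{4c}$$

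Ties in (4b) may be broken by any measurable rule, possibly randomized, that does not look at future samples. All we use is that $\mathrm w^t$ is independent of the family $\{\mu_j^s: s\le t,\ 1\le j\le N\}$. Random initial values independent of the samples are covered by conditioning on them.

## IV. Algorithm Analysis

We first prove an inequality that holds along every sample path, and then deduce the theorem from it.

### A. One-Step Inequality

*Assumption 4.1:* The weight $a_{ij}$ is positive if $i=j$ or $(i,j)$ is an edge, and zero otherwise. Every row and every column of $(a_{ij})$ sums to one. □

This is [1, Assumption 4.3] with the sign of the weights made explicit (see Section V). Let $a$ be the smallest positive weight, and put $c=a/(8N^2)$ and $K=C^2(1+1/c)$. Define

$$
\bar\mu^t=\frac1N\sum_i\mu_i^t,\qquad D^t=\max_{i,j}\|\mu_i^t-\mu_j^t\|,\qquad V^t(z)=\sum_i\|\mu_i^t-z\|^2 .
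$$

*Lemma 4.1:* Let Assumptions 2.1–2.3 and 4.1 hold, and let $\alpha^t\ge0$. For every outcome and every $z\ge0$,

$$
V^{t+1}(z)\le V^t(z)-c(D^t)^2-2\alpha^t\big(\tilde q(z;\mathrm w^t)-\tilde q(\bar\mu^t;\mathrm w^t)\big)+K(\alpha^t)^2.\tag{5}
$$

*Proof:* We omit the superscript $t$. For each $i$, the variance identity for the weights in row $i$ reads

$$
\sum_ja_{ij}\|\mu_j-z\|^2=\|v_i-z\|^2+\sum_ja_{ij}\|\mu_j-v_i\|^2 .\tag{6}
$$

If $D>0$, a simple path between two agents that attain $D$ contains an edge $(k,l)$ with $\|\mu_k-\mu_l\|\ge D/N$. One of $\mu_k,\mu_l$ is then at distance at least $D/(2N)$ from $v_k$. Since $a_{kk},a_{kl}\ge a$, the last sum in (6) is at least $2cD^2$ for $i=k$. Adding (6) over $i$ and using the column sums, we get

$$
\sum_i\|v_i-z\|^2\le V(z)-2cD^2,\tag{7}
$$

which also holds when $D=0$.

Write $g_i$ for $g_i(x_i;\mathrm w)$. By (4b), $q_i(z;\mathrm w)\le q_i(v_i;\mathrm w)+(z-v_i)^\top g_i$. Both $v_i$ and $\bar\mu$ lie in the convex hull of the $\mu_j$, which has diameter $D$. Lemma 3.1(i) therefore gives

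$$
(v_i-z)^\top g_i\le q_i(\bar\mu;\mathrm w)-q_i(z;\mathrm w)+C_iD .
$$

The projection in (4c) does not increase the distance to $z$, so

$$
\|\mu_i^{t+1}-z\|^2\le\|v_i-z\|^2+2\alpha\big(q_i(\bar\mu;\mathrm w)-q_i(z;\mathrm w)+C_iD\big)+\alpha^2C_i^2 .
$$

Add over $i$, apply (7), and use $2\alpha CD\le cD^2+\alpha^2C^2/c$. ∎

### B. Dual Convergence

*Assumption 4.2:* The step-sizes are deterministic and nonnegative, with $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. □

Let $\bar q_i(\mu)=\mathbb E[q_i(\mu;\mathrm w)]$. Thus $\bar q_i(\mu_i^t)$ is the mean of $q_i(\mu_i^t;\mathrm w^t)$ over the fresh sample $\mathrm w^t$.

*Theorem 4.2 (Dual convergence):* Let Assumptions 2.1–2.3, 4.1 and 4.2 hold. Almost surely there is a point $\mu^\star\in M$, which may depend on the outcome, such that the iterates of Algorithm 1 satisfy

$$\lim_{t\to\infty}\sum_{i=1}^N\bar q_i(\mu_i^t)=q^\star,\tag{8a}$$

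$$\lim_{t\to\infty}\mu_i^t=\mu^\star\quad\text{for all }i.\tag{8b}$$

*Proof:* Let $\Delta^t=q^\star-q(\bar\mu^t)\ge0$, and let $\pi^t$ be the projection of $\bar\mu^t$ onto $M$.

*Step 1: One series is finite.* Fix $\varepsilon>0$. Define reference points in $M$ by $z^0=\pi^0$ and

$$
z^{t+1}=\begin{cases}\pi^{t+1}&\text{if }V^{t+1}(\pi^{t+1})\le V^{t+1}(z^t)-\varepsilon,\\ z^t&\text{otherwise.}\end{cases}
$$

Put $s^t=1$ in the first case and $s^t=0$ in the second. By construction,

$$
V^{t+1}(z^{t+1})+\varepsilon s^t\le V^{t+1}(z^t),\tag{9a}
$$

$$
V^t(z^t)\le V^t(\pi^t)+\varepsilon.\tag{9b}
$$

Apply (5) with $z=z^t$. For fixed $t$, the multipliers and $z^t$ are bounded by a constant, and hence so is each term of (5). The pair $(z^t,\bar\mu^t)$ is a measurable function of the multipliers up to time $t$, so it is independent of $\mathrm w^t$. Since $q(z^t)=q^\star$, Fubini's theorem and Lemma 3.1(ii) give

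$$
\mathbb E\big[\tilde q(z^t;\mathrm w^t)-\tilde q(\bar\mu^t;\mathrm w^t)\big]=\mathbb E[\Delta^t].
$$

Combine (5) with (9a), take expectations, and add over $t<T$:

$$
\mathbb E[V^T(z^T)]+\mathbb E\sum_{t<T}\Big(c(D^t)^2+2\alpha^t\Delta^t+\varepsilon s^t\Big)\le V^0(z^0)+K\sum_{t=0}^\infty(\alpha^t)^2.\tag{10}
$$

By monotone convergence, the infinite series has finite mean. Hence, almost surely,

$$
\sum_t(D^t)^2<\infty,\qquad\sum_t\alpha^t\Delta^t<\infty,\qquad\sum_ts^t<\infty.\tag{11}
$$

Fix an outcome for which (11) holds for all $\varepsilon\in\{1,\frac12,\frac13,\dots\}$. The rest of the proof is deterministic.

*Step 2: The multipliers approach $M$.* The vectors $v_i^t$ are nonnegative and have mean $\bar\mu^t$, and (4c) moves each of them by at most $\alpha^tC_i$. So $\|\bar\mu^{t+1}-\bar\mu^t\|\le C\alpha^t$ and $|\Delta^{t+1}-\Delta^t|\le C^2\alpha^t$. Consequently

$$
\big|(\Delta^{t+1})^2-(\Delta^t)^2\big|\le2C^2\alpha^t\Delta^t+C^4(\alpha^t)^2 .
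$$

The right side is summable, so $\Delta^t$ converges. Its limit is zero, because $\sum_t\alpha^t\Delta^t<\infty$ while $\sum_t\alpha^t=\infty$.

By Lemma 3.1, the sequence $\bar\mu^t$ is then bounded and all its cluster points lie in $M$. Thus $\|\bar\mu^t-\pi^t\|\to0$. Since $D^t\to0$ by (11), we obtain $V^t(\pi^t)\to0$.

*Step 3: The multipliers converge.* For each $\varepsilon$ as above, (11) shows that $z^t$ is eventually equal to a fixed point $z_\varepsilon$. By (9b) and Step 2,

$$
\limsup_{t\to\infty}\sum_i\|\mu_i^t-z_\varepsilon\|^2\le\varepsilon .
$$

As $\varepsilon$ is arbitrarily small, each sequence $\mu_i^t$ is Cauchy. The limits coincide because $D^t\to0$, and the common limit $\mu^\star$ lies in $M$ because $\Delta^t\to0$. This proves (8b). By continuity, $\sum_i\bar q_i(\mu_i^t)\to q(\mu^\star)=q^\star$, which is (8a). ∎

The expectation in [1, (9a)] could also be read as an average over the whole history, and that version follows too. By (10) and the boundedness of $M$, the multipliers have uniformly bounded second moments. Since the $\bar q_i$ are Lipschitz, the sums in (8a) are uniformly integrable, so their means also tend to $q^\star$.

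## V. Comparison and Example

The table shows what replaces each part of the usual argument [1], [5], [7].

| Task | Usual argument | Section IV |
|---|---|---|
| Use connectivity | Contraction factor or geometric mixing | One long edge, giving (7) |
| Control disagreement | Perturbed consensus recursion and a convolution estimate | $2\alpha CD\le cD^2+\alpha^2C^2/c$ |
| Obtain almost sure limits | Supermartingale convergence theorem | A series with finite mean, and the scalar estimate of Step 2 |
| Single out one solution | Convergence of the distances to a countable dense set of solutions | The reference point moves finitely often |

Finally, [1, Assumption 4.3] literally asks only that the edge weights be nonzero. We have read it with the usual sign convention, because the theorem is false for arbitrary signs. Take $N=2$, $p=1$, $f_i=0$ and $g_i=-1$, with $a_{11}=a_{22}=2$ and $a_{12}=a_{21}=-1$. Use nonincreasing step-sizes, and start from $\mu_1^0=\alpha^0+1$ and $\mu_2^0=0$. Then $\mu_2^t=0$ and $\mu_1^{t+1}=2\mu_1^t-\alpha^t$ for all $t$, so $\mu_1^t\ge\alpha^0+2^t$ diverges.

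## VI. Conclusions

The dual convergence theorem of [1] follows from the pathwise inequality (5), applied at a reference point that moves only when the move pays. The three finite sums in (11) give, in turn, consensus, optimality and convergence to a single solution.
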